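# Localizing Functions of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability estimates for exponential sums can be derived from band-limited minorants of an interval, called localizing functions. To handle clusters of $L$ frequencies, the Fourier transform of the minorant has to be positive semidefinite on all sets of $L$ points. We ask how long the interval must be for such a function to exist. For spectrum in $[-1,1]$ the answer is exactly $L$, and at this length the function is unique up to a factor. Its kernel matrices are positive definite, and even totally nonnegative, on every finite set with at most $L$ points per unit interval. The proof extends a theorem of Schoenberg on powers of the cosine. We deduce a sharp Bernstein inequality, a restricted isometry bound that needs no minimal separation, and a coefficient estimate with the exact constant. As a by-product, we determine all Gabor frames of the Hann window with frequency step at most $4$.

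**AMS subject classifications.** 42A05, 15B48, 42C15, 65T40

## 1 Introduction

Frequency estimation is the task of recovering an exponential sum
$$f(x)=\sum_{y\in Y^f}c_ye^{2\pi \mathrm i yx}$$
from finitely many samples. Its stability depends on how small the samples can become when frequencies are close to each other.

One approach, used by Moitra [17] and developed by Diederichs [6], is to bound the sampling window from below by a band-limited function. We call a continuous, real $\psi\in L^1(\mathbb R)$, $\psi\not\equiv0$, a *localizing function of length $A$* if
$$\psi\le\chi_{[-A/2,A/2]},\qquad \operatorname{supp}\hat\psi\subset[-1,1].$$
We say that it has *order $L$* if the matrix
$$\big(\hat\psi(y-y')\big)_{y,y'\in Y}\tag{1.1}$$
is positive semidefinite whenever $|Y|\le L$. Diederichs constructs a function of order two and length three. He explains that lower bounds for the eigenvalues of (1.1) would cover clusters of any size $L$, and regards the general case as difficult. This suggests the following question.

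*How short can a localizing function of order $L$ be, and what are the shortest ones?*

For pairs, more is known. Modifying a weight of Ingham [10], Baiocchi, Komornik and Loreti [1] used the window $\cos^2$ to obtain order two at every length $A>2$, see also [13]. Larger clusters have been treated by other methods, qualitatively in [2] and quantitatively in [4, 15, 16]. We know of no earlier determination of the minimal length for $L\ge3$, and of no classification of the extremal functions.

We show that the minimal length is $L$ and that the extremal function is essentially unique. The closest earlier work is a note of Komornik and Loreti [14], who conjecture an extension of Bernstein's inequality. As we recall it, their conjecture is case (a) of Theorem 3.4 below, and they verified it for $L\le2$. We could not consult the full text, and no proof here depends on it. The choice of the window $\cos^L$ should be credited to this line of work.

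Section 2 explains informally why total positivity enters. The main results are proved in Section 3. Section 4 contains the eigenvalue bound asked for in [6] and its consequences for well-posedness. Section 5 contains the application to Gabor frames.

We write $\hat f(w)=\int f(x)e^{-2\pi \mathrm i xw}\,dx$. Up to the end of Section 4, $L\ge2$ is an integer. A matrix is *totally nonnegative* if all its minors are nonnegative. Rows and columns indexed by real numbers are always in increasing order.

## 2 Connection to Total Positivity

The matrix (1.1) matters because
$$\int_{-A/2}^{A/2}|f|^2\ \ge\ \int_{\mathbb R}\psi|f|^2=\sum_{y,y'}\overline{c_y}\,c_{y'}\,\hat\psi(y-y'),\tag{2.1}$$
and frequencies at distance at least one do not interact on the right-hand side. A localizing function takes negative values, so by Bochner's theorem it cannot have all orders. Positivity of finite order needs a different explanation.

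For $\alpha\ge0$, let $h_\alpha(t)=\cos^\alpha(\pi t)$ for $|t|<\frac12$ and $h_\alpha(t)=0$ otherwise. A classical integral gives
$$\hat h_\alpha(x)=\frac{2^{-\alpha}\,\Gamma(\alpha+1)}{\Gamma(\frac\alpha2+1+x)\,\Gamma(\frac\alpha2+1-x)}.\tag{2.2}$$
Our candidate is
$$\phi_{L,A}(x)=\Big(1-\frac{4x^2}{A^2}\Big)\frac{\hat h_L(x)^2}{\hat h_L(0)^2}.$$
Since $|\hat h_L|\le\hat h_L(0)$ and $\hat h_L(x)=O(|x|^{-L-1})$, it is a localizing function of length $A$. The identity
$$h_L''+\pi^2L^2h_L=\pi^2L(L-1)\,h_{L-2}\tag{2.3}$$
shows that
$$\hat h_L(0)^2\,\hat\phi_{L,A}=\frac{L(L-1)}{A^2}\,K+\Big(1-\frac{L^2}{A^2}\Big)h_L*h_L,\qquad K:=h_L*h_{L-2}.\tag{2.4}$$
The kernel $h_L*h_L$ produces Gram matrices, so everything depends on $K$.

Both factors of $K$ occur in a theorem of Schoenberg [19]: for $p\ge2$, all minors of size at most $p$ of the kernel $h_\alpha(t-y)$ are nonnegative if and only if $\alpha\ge p-2$. This property is preserved by convolution. The exponent $L-2$ in (2.3) is therefore just large enough for sets of $L$ points.

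However, frequencies need not fall into separated clusters. Even the union of two well-separated sets can form one long chain, and then minors of all sizes are needed. We will show that in Schoenberg's theorem the number of columns is irrelevant. What counts is how many of the translates overlap at one point.

## 3 Localizing Functions of Higher Order and Stability

We call $Y\subset\mathbb R$ *locally $p$-sparse* if each open interval of length one contains at most $p$ of its points. For an increasing enumeration this means $y_{j+p}-y_j\ge1$.

We use two facts on a continuous $F\in L^1(\mathbb R)$ with $\operatorname{supp}\hat F\subset[-1,1]$. They are Poisson summation and the formula of Jagerman and Fogel [11], both recalled in [6]:
$$\sum_{k\in\mathbb Z}F(k+t)=\int_{\mathbb R}F,\qquad F(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{k\in\mathbb Z}\Big(\frac{F(k)}{(x-k)^2}+\frac{F'(k)}{x-k}\Big).\tag{3.1}$$
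We also use three standard facts on total positivity [12, 18].

- **(T1)** If $B$ is totally nonnegative, then $Bc$ has at most as many sign changes as $c$, zeros being ignored.
- **(T2)** Every totally nonnegative matrix is a limit of matrices whose minors are all positive.
- **(T3)** For $a_j,b_j\in L^2(\mathbb R)$, $1\le j\le M$,
$$\det\Big(\int a_jb_l\Big)_{j,l}=\int_{t_1<\dots<t_M}\det(a_j(t_k))\,\det(b_l(t_k))\,dt.$$

The key step is the local version of Schoenberg's theorem.

**Lemma 3.1.** *Let $p\ge2$ and $\alpha\ge p-2$, and let $y_1<\dots<y_M$ be locally $p$-sparse. Then $(h_\alpha(t_k-y_j))_{k,j}$ is totally nonnegative for all $t_1<\dots<t_n$.*

*Proof.* By continuity in $\alpha$ we may assume $\alpha>p-2$. After a shift and a dilation, the entries are $S(t_k-y_j)^\alpha$, where $S=\chi_{(0,\pi)}\sin$, and the hypothesis reads $y_{j+p}\ge z_j:=y_j+\pi$. We represent the rows by iterated integrals, as is done for Chebyshev systems [12].

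For $t<z_i$ put
$$J_i(t)=\{k<i: t<z_k\},\qquad \alpha_i(t)=\alpha-|J_i(t)|.$$
Define a row vector $T_i(t)\in\mathbb R^M$ by $T_{ii}(t)=1$,
$$T_{ij}(t)=\Big(\frac{\sin(t-y_j)}{\sin(t-y_i)}\Big)^{\alpha_i(t)}\prod_{k\in J_i(t)}\frac{\sin(y_j-y_k)}{\sin(y_i-y_k)}\qquad\text{if } j>i\text{ and }y_j<t,\tag{3.2}$$
and $T_{ij}(t)=0$ otherwise. In (3.2), the points $y_i$, $y_j$ and $y_k$, $k\in J_i(t)$, all lie in $(t-\pi,t)$. Hence all sines are positive, $|J_i(t)|\le p-2$, and $\alpha_i(t)>0$.

The function $T_{ij}$ is continuous on $(-\infty,z_i)$. At $t=y_j$ this holds because the exponent is positive. At $t=z_k$ the index $k$ leaves the product and the exponent grows by one. These two changes cancel, since $\sin(z_k-y)=\sin(y-y_k)$.

For $t<z_i$ we have $J_{i+1}(t)=J_i(t)\cup\{i\}$ and $\alpha_{i+1}(t)=\alpha_i(t)-1$. Away from finitely many points, differentiating (3.2) gives
$$T_{ij}'(t)=\alpha_i(t)\,\frac{\sin^{\alpha_{i+1}(t)}(t-y_j)\prod_{k\in J_{i+1}(t)}\sin(y_j-y_k)}{\sin^{\alpha_i(t)+1}(t-y_i)\prod_{k\in J_i(t)}\sin(y_i-y_k)}.$$
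Comparing this with (3.2) for $i+1$, we find $T_i'=w_iT_{i+1}$, where $w_i=T_{i,i+1}'\ge0$. Therefore
$$T_i(t)=e_i+\int_{-\infty}^tw_i(\tau)\,T_{i+1}(\tau)\,d\tau,\qquad t<z_i.\tag{3.3}$$
This also holds for $i=M$ with $w_M=0$ and $T_{M+1}=0$. For $t\ge z_i$ we define recursively $T_i(t)=T_{i+1}(t)$.

We claim that every matrix with rows $T_i(t_1),\dots,T_i(t_n)$, where $t_1<\dots<t_n$, is totally nonnegative. This is trivial for $i=M+1$, and we use downward induction. Consider a minor with rows $t_1,\dots,t_n$, of which exactly the first $r$ are less than $z_i$. If $r=0$, it is a minor for $T_{i+1}$. Otherwise, taking differences of the first $r$ rows and using (3.3) turns the rows into
$$e_i+\int_{-\infty}^{t_1}w_iT_{i+1},\qquad \int_{t_{l-1}}^{t_l}w_iT_{i+1}\quad(2\le l\le r),\qquad T_{i+1}(t_l)\quad(l>r).$$
The columns $j<i$ vanish, so we may assume that none of them occurs. If column $i$ occurs, it is the first one and equals $(1,0,\dots,0)^T$. We then delete it together with the first row. In both cases, multilinearity expresses the minor as an integral, with nonnegative weight, of minors for $T_{i+1}$ at increasing points. This proves the claim.

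Finally, let $t<z_M$ and let $l$ be the least index with $t<z_l$. Then $T_1(t)=T_l(t)$ and $J_l(t)=\emptyset$, so
$$\big(S(t-y_j)^\alpha\big)_j=S(t-y_l)^\alpha\,T_1(t).$$
For $t\ge z_M$ the left-hand side vanishes. Thus the rows in question are nonnegative multiples of the rows $T_1(t_k)$. ∎

**Lemma 3.2.** *If $y_1<\dots<y_M$ and $y_1'<\dots<y_M'$ are both locally $L$-sparse, then $\det(K(y_j-y_l'))_{j,l}\ge0$. If the two sets coincide, the determinant is positive.*

*Proof.* We have $K(y-y')=\int h_L(t-y)h_{L-2}(t-y')\,dt$. By Lemma 3.1 with $p=L$, both determinants under the integral in (T3) are nonnegative. If the sets coincide, take $t_k\in y_k-\frac12+(0,\varepsilon)$ with $\varepsilon$ small. Both matrices are then triangular with positive diagonal. ∎

We can now answer the question from the introduction.

**Theorem 3.3.** *Let $L\ge2$ and $A>0$.*

1. *If $A<L$, there is no localizing function of length $A$ and order $L$.*
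2. *If $A=L$, the localizing functions of length $A$ and order $L$ are exactly the functions $\kappa\,\phi_{L,L}$ with $0<\kappa\le1$. For a constant $C_L>0$,*
$$\phi_{L,L}\Big(x-\frac L2\Big)=\frac{C_L\sin^2\pi x}{x(L-x)\prod_{k=1}^{L-1}(x-k)^2}.\tag{3.4}$$
3. *If $A\ge L$, then $(\hat\phi_{L,A}(y-y'))_{y,y'\in Y}$ is positive definite for every finite, locally $L$-sparse set $Y$. For $A=L$ it is also totally nonnegative.*

*Proof.* Subsets of a locally $L$-sparse set are locally $L$-sparse. By Lemma 3.2, the symmetric matrix $(K(y-y'))_{y,y'\in Y}$ is therefore totally nonnegative and has positive principal minors. Part 3 now follows from (2.4). Formula (3.4) follows from (2.2) and the reflection formula for $\Gamma$.

Conversely, let $\psi$ have order $L$ and length $A\le L$. We translate it so that $\psi\le\chi_{[0,A]}$, which does not affect the order. Put
$$E_\varepsilon(x)=\frac{e^{2\pi \mathrm i\varepsilon x}-1}{2\pi \mathrm i\varepsilon}.$$
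Then $|E_\varepsilon(x)|\le|x|$ and $E_\varepsilon(x)\to x$ as $\varepsilon\to0$. If $Q$ is a real polynomial of degree less than $L$, then $Q(E_\varepsilon)$ has at most $L$ frequencies. By (2.1), $\int\psi\,|Q(E_\varepsilon)|^2\ge0$.

We first take $Q(x)=x^{L-1}$. Fatou's lemma gives
$$\int_{\mathbb R\setminus[0,A]}|\psi(x)|\,x^{2L-2}\,dx\le\int_0^A\psi(x)\,x^{2L-2}\,dx<\infty.$$
Hence $\psi Q^2$ is integrable for every $Q$ of degree less than $L$, and its spectrum lies in $[-1,1]$. Dominated convergence and (3.1) yield
$$\sum_{k\in\mathbb Z}\psi(k+t)\,Q(k+t)^2=\int\psi Q^2\ge0\qquad\text{for all }t\in\mathbb R.\tag{3.5}$$

Let $A<L$ and $\max\{0,A-L+1\}<t<1$. The points of $t+\mathbb Z$ in $[0,A]$ are among $t,\dots,t+L-2$. Choose $Q$ with exactly these $L-1$ zeros. All terms in (3.5) are then nonpositive, so all of them vanish. In particular, $\psi(t-1)=0$ for an interval of values $t$. As $\psi$ is entire, this contradicts $\psi\not\equiv0$.

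Let $A=L$. We take $t=0$ and $Q(x)=\prod_{k=1}^{L-1}(x-k)$. The same argument shows that $\psi(k)=0$ for all integers $k\le0$ and $k\ge L$. The integers outside $[0,L]$ are then local maxima, so $\psi'$ vanishes there. The second series in (3.1) is thus finite, and
$$\psi(x)\,Q(x)^2=\frac{R(x)\sin^2\pi x}{x(L-x)}$$
for a polynomial $R$. The left-hand side is integrable, so $R$ is constant. Hence $\psi$ is $\kappa$ times the function (3.4). Its sign outside $[0,L]$ forces $\kappa>0$, and $\phi_{L,L}(0)=1$ forces $\kappa\le1$. ∎

*Remark.* For $0\le w\le1$, the first two extremal kernels are
$$\hat\phi_{2,2}(w)=1-w+\frac{\sin2\pi w}{2\pi},\qquad \hat\phi_{3,3}(w)=\frac{9\pi^2}{64}\Big((1-w)\cos\pi w+\frac{3\sin\pi w}{4\pi}+\frac{\sin3\pi w}{12\pi}\Big).$$
It is observed in [6] that the construction given there only yields a gap $\hat\psi(0)-|\hat\psi(w)|$ of order $|w|^3$ at length two. By part 2, no other function does better. Length three, which is used for pairs in [6], is already the critical length for triples.

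Positivity of $K$ is equivalent to a Bernstein inequality. Because Lemma 3.2 also covers non-principal minors, we can count sign changes instead of points.

**Theorem 3.4.** *Let $Y\subset\mathbb R$ be finite and $u=\sum_{y\in Y}c_yh_L(\cdot-y)$. Assume that one of the following holds:*

- *(a) $Y$ is locally $L$-sparse and $c\in\mathbb C^Y$;*
- *(b) $c$ is real, and in each open interval of length one it has at most $L-1$ sign changes.*

*Then $\|u'\|_2\le\pi L\,\|u\|_2$.*

*Proof.* Integration by parts and (2.3) give
$$\pi^2L^2\|u\|_2^2-\|u'\|_2^2=\pi^2L(L-1)\sum_{y,y'}\overline{c_y}\,c_{y'}K(y-y').\tag{3.6}$$
In case (a) this is nonnegative by Lemma 3.2.

In case (b), discard the zero coefficients and split $Y$ into maximal runs $B_1<\dots<B_M$ of constant sign. Any choice of one point from each run is locally $L$-sparse. Put
$$H_{jl}=\sum_{y\in B_j}\sum_{y'\in B_l}|c_y|\,|c_{y'}|\,K(y-y').$$
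By multilinearity in rows and columns, each principal minor of $H$ is a positive combination of determinants covered by Lemma 3.2. So $H$ is positive semidefinite, and the sum in (3.6) equals $\sum_{j,l}(-1)^{j+l}H_{jl}\ge0$. ∎

We return to exponential sums with $Y^f\subset[0,1)$. For $0<q\le1$, let $\mathcal S_L(q)$ be the set of those $f$ for which $(Y^f+\mathbb Z)/q$ is locally $L$-sparse. The class $\mathcal S_1(q)$, defined in the same way, consists of the $q$-separated sums of [6]. We continue the coefficients periodically and define the smoothed spectrum
$$u_f(t)=\sum_{y\in Y^f+\mathbb Z}c_y\,h_L\Big(\frac{t-y}q\Big),\qquad t\in\mathbb T=\mathbb R/\mathbb Z.$$

**Theorem 3.5.** *Let $f\in\mathcal S_L(q)$ and $\delta=\big(\frac{L}{q(2N+2)}\big)^2<1$. Then*
$$(1-\delta)\,\|u_f\|_{L^2(\mathbb T)}^2\ \le\ q^2\sum_{k=-N}^N\hat h_L(qk)^2\,|f(k)|^2\ \le\ \|u_f\|_{L^2(\mathbb T)}^2.$$
*The same holds for every $f$ whose periodically continued coefficients are real and have at most $L-1$ sign changes in each open interval of length $q$.*

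*Proof.* We apply Theorem 3.4, dilated by $q$, to the terms of $u_f$ with $|y|<P$. Squaring, dividing by $2P$ and letting $P\to\infty$ gives
$$\|u_f'\|_{L^2(\mathbb T)}\le\frac{\pi L}q\,\|u_f\|_{L^2(\mathbb T)}.\tag{3.7}$$
The Fourier coefficients of $u_f$ are $\hat u_f(k)=q\,\hat h_L(qk)f(-k)$. By (3.7),
$$\sum_{|k|>N}|\hat u_f(k)|^2\le\frac1{(N+1)^2}\sum_{k\in\mathbb Z}k^2|\hat u_f(k)|^2\le\delta\,\|u_f\|^2_{L^2(\mathbb T)}.$$
Parseval's identity finishes the proof. ∎

**Sharpness:** The constant $\pi L$ in Theorem 3.4 is optimal, as long truncations of the series (4.3) below show. The condition $\delta<1$ cannot be relaxed either. For $q=L/(2N+2)$, the sum $\sum_{j=0}^{2N+1}(-1)^je^{2\pi \mathrm i jx/(2N+2)}$ lies in $\mathcal S_L(q)$ and vanishes at $-N,\dots,N$, while $u_f\neq0$.

**Positive coefficients:** Let $f\in\mathcal S_r(q)$ have real coefficients, and let $g$ be any exponential sum with positive coefficients. The second part of Theorem 3.5 applies to $f-g$ with $L=2r+1$. Nothing has to be assumed about the number or the position of the frequencies of $g$.

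## 4 Coefficient Estimates and Well-posedness

To make use of Theorem 3.5, we need to know how well the smoothed spectrum controls the coefficients. This question has an exact answer. We solve it for periodic sets and then show that they are the worst case.

The first lemma is a periodic form of an argument with alternating vectors, compare [3].

**Lemma 4.1.** *Let $p\ge2$ and $\alpha\ge p-2$. Let $(y_j)_{j\in\mathbb Z}$ and $(t_k)_{k\in\mathbb Z}$ be strictly increasing, with $y_{j+n}=y_j+R$ and $t_{k+n}=t_k+R$ for an even $n$. Assume that $(y_j)$ is locally $p$-sparse, and put $B=(h_\alpha(t_k-y_j))_{k,j}$. If $c^*$ is real and $n$-periodic with $(-1)^k(Bc^*)_k\ge1$ for all $k$, then*
$$|c_j|\le|c_j^*|\,\|Bc\|_\infty$$
*for all $j$ and all real $n$-periodic $c$.*

*Proof.* Otherwise we can scale $c$ so that $c_j=c_j^*$ and $\|Bc\|_\infty<1$. Then $B(c^*-c)$ alternates, so it has $nP-1$ sign changes in $P$ periods. These values involve $nP+O(1)$ consecutive entries of $c^*-c$, of which at least $P-O(1)$ vanish. For large $P$ this contradicts Lemma 3.1 and (T1). ∎

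For a finite set $Y\ni0$, let $\gamma(Y)$ be the minimum of $\|\sum_{y\in Y}c_yh_L(\cdot-y)\|_\infty$ over all real $c$ with $c_0=1$. The second lemma is a version of Smith's improvement theorem for Descartes systems [20].

**Lemma 4.2.** *Let $Y\ni0$ be finite and locally $L$-sparse. Let $Y'$ arise from $Y$ by moving one point towards $0$, without reaching or passing another point. Then $\gamma(Y')\le\gamma(Y)$.*

*Proof.* By symmetry we may assume that the moved point is positive. Number the points of $Y\cup Y'$ increasingly from $1$ to $m+1$. Let $0$ have number $j$, the new point number $l>j$, and the old point number $l+1$.

Sampling the $m+1$ translates on a finite grid gives a matrix $X$. It is totally nonnegative by Lemma 3.1, as $Y\cup Y'$ is locally $(L+1)$-sparse. The translates are linearly independent, because their supports begin at different points. So $X$ has full column rank for fine grids, and the discrete minima converge to $\gamma(Y)$ and $\gamma(Y')$. These minima are continuous at matrices of full column rank. By (T2), we may assume that all minors of $X$ are positive.

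Let $B$ be $X$ without column $l$, and let $B'$ be $X$ without column $l+1$. Denote the two discrete minima by $\gamma(B)$ and $\gamma(B')$. By linear programming duality,
$$1/\gamma(B')=\min\{\|\lambda\|_1:\lambda^TB'=e_j^T\},$$
and some minimizer has at most $m$ nonzero entries. We keep only $m$ rows, including its support. This leaves $\gamma(B')$ unchanged and does not increase $\gamma(B)$. Now $1/\gamma(B)$ and $1/\gamma(B')$ are the $\ell^1$-norms of the $j$th rows of $B^{-1}$ and $(B')^{-1}$.

Fix $k$, and regard $a=B^{-1}e_k$ and $a'=(B')^{-1}e_k$ as vectors in $\mathbb R^{m+1}$ with $a_l=a'_{l+1}=0$. By Cramer's rule, $a_j$ has sign $(-1)^{j+k}$ and $a'_l$ has sign $(-1)^{l+k}$. Also by Cramer's rule, the kernel of $X$ is spanned by a strictly alternating vector. This kernel contains $a'-a$, whose $l$th entry is $a_l'$. Hence $a'_j-a_j$ has sign $(-1)^{j+k}$, and $|a'_j|>|a_j|$. Summing over $k$ gives the claim. ∎

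**Theorem 4.3.** *Let $Y$ be finite and locally $L$-sparse, and let $u=\sum_{y\in Y}c_yh_L(\cdot-y)$. Then, for every $y\in Y$,*
$$\omega_y\,|c_y|\le\|u\|_\infty,\qquad \omega_y:=\prod_{\substack{y'\in Y\\0<|y'-y|<1/2}}\sin\pi|y'-y|.\tag{4.1}$$
*The constant $1$ is optimal.*

*Proof.* We may take $y=0$. After multiplying by a unimodular number and passing to real parts, we may assume that $c$ is real.

*Periodic sets.* For $a_1,\dots,a_L$ distinct in $(0,\pi)$ we have
$$\sum_{j=1}^L\frac{\sin^La_j}{\prod_{l\ne j}\sin(a_j-a_l)}=\sin(a_1+\dots+a_L).\tag{4.2}$$
Indeed, with $x_j=\cot a_j$, partial fractions show that the left-hand side equals
$$\frac1{\prod_l\sin a_l}\operatorname{Im}\sum_j\frac1{(x_j-\mathrm i)\prod_{l\ne j}(x_l-x_j)}=\operatorname{Im}\prod_l\frac1{(x_l-\mathrm i)\sin a_l}=\operatorname{Im}\prod_le^{\mathrm i a_l}.$$

Let $(s_j)$ be strictly increasing with $s_0=0$ and $s_{j+L}=s_j+1$. Put $\Omega_j=\prod_{l=1}^{L-1}\sin\pi(s_{j+l}-s_j)$ and $a_j=\pi(t-s_j+\frac12)$. For all $t$ outside a discrete set, the indices with $a_j\in(0,\pi)$ form a block $m+1,\dots,m+L$. By (4.2),
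$$\sum_{j\in\mathbb Z}\frac{(-1)^j}{\Omega_j}\,h_L(t-s_j)=(-1)^{m+1}\sin(a_{m+1}+\dots+a_{m+L})=\sin(\pi Lt+\theta).\tag{4.3}$$
Here $\theta$ does not depend on $m$, because $a_{j+L}=a_j-\pi$. By continuity, the series equals $\sin(\pi Lt+\theta)$ for all $t$.

We apply Lemma 4.1 with $c_j^*=(-1)^j/\Omega_j$, taking for $t_k$ the extremal points of this sine. A finitely supported $c$ can be continued with a period $n\in2L\mathbb N$ so large that the copies of $u$ do not overlap. Consequently
$$\gamma(Y)\ge\Omega_0\qquad\text{for all finite } Y\text{ with }0\in Y\subset\{s_j\}.\tag{4.4}$$

*General sets.* Extend $Y$ by remote points to a locally $L$-sparse sequence $(y_j)_{j\in\mathbb Z}$ with $y_0=0$. For $1\le l<L$, let $s_l^*$ be the point of the interval $[y_{l-L}+1,\,y_l]$ nearest to $\frac12$. It equals $y_l$ if $y_l<\frac12$, it equals $y_{l-L}+1$ if $y_{l-L}>-\frac12$, and it equals $\frac12$ otherwise. Thus the $s_l^*$ are nondecreasing, lie in $(0,1)$, and satisfy $\prod_l\sin\pi s_l^*=\omega_0$.

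For small $\varepsilon>0$, the points $s_l=(1-\varepsilon)s_l^*+\varepsilon y_l$ lie in the same intervals and increase strictly in $(0,1)$. Set $s_0=0$ and $s_{j+L}=s_j+1$. The differences $d_j=y_j-s_j$ satisfy
$$d_{j+L}\ge d_j,\qquad d_j\ge0\quad(j\ge0),\qquad d_j\le0\quad(j\le0).$$
These properties persist if we set $d_j=0$ on an interval of indices containing $0$. The first of them is local $L$-sparsity.

We now move the points $y_1,y_2,\dots$ of $Y$ to $s_1,s_2,\dots$, in this order, and then do the same with $y_{-1},y_{-2},\dots$. Lemma 4.2 applies at each step. Together with (4.4), it gives $\gamma(Y)\ge\Omega_0$. Letting $\varepsilon\to0$ proves (4.1).

Equality holds for a single point. It also holds for the series (4.3), whatever the periodic set is. ∎

This gives the bound for the matrices (1.1) that is asked for in [6]. We use Watson's inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$, $x\ge0$, see [21]. For $x=L/2$ it reads
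$$\hat h_L(0)^2\le\frac2{\pi(L+\frac12)}.\tag{4.5}$$

**Corollary 4.4.** *Let $A\ge L$, and let $Y$ be finite and locally $L$-sparse. Then*
$$\sum_{y,y'\in Y}\overline{c_y}\,c_{y'}\,\hat\phi_{L,A}(y-y')\ \ge\ \frac12\Big(1-\frac{L^2}{A^2}\Big)\max_{y\in Y}\omega_y^2|c_y|^2.$$

*Proof.* By (2.4) and Lemma 3.2, the left-hand side is at least $(1-L^2/A^2)\|u\|_2^2/\hat h_L(0)^2$. Theorem 3.4 gives $\|u\|_\infty^2\le\|u\|_2\|u'\|_2\le\pi L\|u\|_2^2$. Now apply (4.1) and (4.5). ∎

For $f\in\mathcal S_L(q)$, we use the wrap-around distance $|\cdot|_{\mathbb T}$ and put
$$\omega_y^f=\prod_{\substack{y'\in Y^f\\0<|y'-y|_{\mathbb T}<q/2}}\sin\frac{\pi|y'-y|_{\mathbb T}}q.$$

**Corollary 4.5.** *Let $f\in\mathcal S_L(q)$, and let $\delta<1$ be as in Theorem 3.5. Split $Y^f$ into sets $Y_1,\dots,Y_R$ with mutual distances at least $q$, where $R=1$ is allowed. Then*
$$\sum_{k=-N}^N|f(k)|^2\ \ge\ \frac{1-\delta}{2q}\sum_{r=1}^R\max_{y\in Y_r}\big(\omega_y^f|c_y|\big)^2.$$

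*Proof.* Let $u_r$ be the part of $u_f$ belonging to $Y_r$, and let $y\in Y_r$. Multiply the periodically continued coefficients of $u_r$ by $\max\{0,1-|y'-y|/P\}$. The result is a finite sum with supremum at most $\|u_r\|_\infty+O(1/P)$. Theorem 4.3 therefore gives $\omega_y^f|c_y|\le\|u_r\|_\infty$. By (3.7), with all norms taken on $\mathbb T$,
$$\|u_r\|_\infty^2\le\|u_r\|_2^2+\|u_r\|_2\|u_r'\|_2\le\Big(1+\frac{\pi L}q\Big)\|u_r\|_2^2.$$
The $u_r$ do not overlap, so $\sum_r\|u_r\|_2^2=\|u_f\|_2^2$. The claim follows from Theorem 3.5, because $(1+\pi L/q)\,q^2\,\hat h_L(0)^2\le2q$ by (4.5). ∎

For clusters of at most $L$ nodes, the Vandermonde matrix with $m=2N+1$ rows thus satisfies
$$\sigma_{\min}^2\ge\frac{1-\delta}{2Lq}\min_y(\omega_y^f)^2$$
as soon as the gaps between clusters are at least $q>L/(m+1)$. Between two clusters of size $L$, the gap required in [15] is $3L/m$, and in [4] it is $(2L+2)/m$. The condition in [4] adapts to the sizes of neighbouring clusters, which ours does not.

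Well-posedness follows without any assumption on the minimal separation.

**Corollary 4.6.** *Let $f\in\mathcal S_{L_1}(q)$ and $g\in\mathcal S_{L_2}(q)$, where $L=L_1+L_2<q(2N+2)$. For $y\in Y^f$ let $\tau_y=\min\{\operatorname{dist}_{\mathbb T}(y,Y^g),\,q/2\}$. Then*
$$\big(\omega_y^f|c_y|\big)^2\,\sin^{2L_2}\frac{\pi\tau_y}q\ \le\ \frac{2q}{1-\delta}\sum_{k=-N}^N|f(k)-g(k)|^2.$$

*Proof.* We may assume $y\notin Y^g$. Then $c_y$ is also a coefficient of $f-g\in\mathcal S_L(q)$. At most $L_2$ points of $Y^g$ are closer to $y$ than $q/2$, so $\omega_y^{f-g}\ge\omega_y^f\sin^{L_2}(\pi\tau_y/q)$. Apply Corollary 4.5 with $R=1$. ∎

## 5 Gabor Frames with Cosine Windows

The functions $h_L$, $L\ge1$, are standard windows of spectral analysis, and $h_2$ is the Hann window. Lemma 3.1 also applies to the Gabor systems
$$\mathcal G(h_L,a,b)=\{e^{2\pi \mathrm i bkx}\,h_L(x-aj):j,k\in\mathbb Z\},\qquad a,b>0.$$
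By the criterion of Janssen and of Ron and Shen, see [9], such a system is a frame for $L^2(\mathbb R)$ if and only if there are $C_1,C_2>0$ with
$$C_1\|c\|_2^2\le\sum_{t\in x+a\mathbb Z}\Big|\sum_jc_j\,h_L(t-j/b)\Big|^2\le C_2\|c\|_2^2\tag{5.1}$$
for almost all $x$ and all finitely supported $c$.

Total positivity was brought to this problem by Gröchenig and Stöckler [9]. It is now known that continuous, integrable, totally positive windows give frames exactly when $ab<1$, see [5]. By Schoenberg's theorem, $h_L$ is not such a window. Nevertheless, the strategy of selecting samples at which an alternating sum alternates [5, 8] can be used.

**Lemma 5.1.** *Let $L\ge1$, $d>1/(L+2)$ and $Z(t)=\sum_j(-1)^jh_L(t-jd)$. Then $Z$ has no zero with $|t|<\frac12\min\{d,1\}$.*

*Proof.* For $d\ge1$ we have $Z=h_L$ on this interval. Let $d<1$. Then $U(t)=\sum_jh_L(t-jd)$ is positive. The quotient $Z/U$ is continuous, even and $2d$-periodic, and it vanishes at $d/2$.

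This quotient is monotone on $[0,d]$. Otherwise some $Z-\lambda U$ would have at least four sign changes per period, whereas its coefficients $(-1)^j-\lambda$ have at most two. Since $d\mathbb Z$ is locally $(L+2)$-sparse, this would contradict Lemma 3.1 and (T1) on a long interval.

A zero in $[0,d/2)$ would therefore make $Z$ vanish on an interval. On a suitable subinterval,
$$Z(t)=\pm\sum_{j=0}^{m-1}(-1)^j\cos^L\pi(t-t_0-jd),\qquad m\ge1,\quad(m-1)d<1.$$
Expanding into exponentials, we obtain $\sum_{j<m}\zeta_l^{\,j}=0$ for $\zeta_l=-e^{\pi \mathrm i d(L-2l)}$, $0\le l\le L$. So each $\zeta_l$ is an $m$th root of unity different from $1$.

As $\zeta_0/\zeta_1=e^{2\pi \mathrm i d}$, the number $md$ is an integer. Since $0<md<2$, we get $d=1/m$, and hence $m\le L+1$. But then $\zeta_0,\dots,\zeta_L$ run through all $m$th roots of unity, including $1$. This is a contradiction. ∎

**Theorem 5.2.** *Let $L\ge1$. For $0<b<L+2$, the system $\mathcal G(h_L,a,b)$ is a frame if and only if $a<1$ and $ab<1$. For $b=L+2$ it is not a frame for any $a$.*

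*Proof.* The condition $ab<1$ is necessary by the density theorem and the Balian–Low theorem [7], since $h_L\in H^1(\mathbb R)$ has compact support. If $a\ge1$, then (5.1) fails for $c=e_0$ and $x$ near $\frac12$.

Put $d=1/b$. If $b=L+2$, then $\hat h_L$ vanishes on $b(\mathbb Z+\frac12)$ by (2.2), so $Z\equiv0$. Long truncations of $c_j=(-1)^j$ then violate (5.1).

Now let $b<L+2$ and $a<\min\{d,1\}$. The upper bound in (5.1) is clear, and it suffices to prove the lower bound for real $c$. Given $x$, choose $t_k\in x+a\mathbb Z$ with $|t_k-kd|\le a/2$. These points increase strictly. Put $B=(h_L(t_k-jd))_{k,j}$.

By Lemma 5.1, $Z$ has constant sign on $[-a/2,a/2]$, and $|Z|\ge\eta>0$ there. Hence the values $Z(t_k)$ alternate and have modulus at least $\eta$. Given a finitely supported $c$, keep $c_k$ and $t_k$ for $-n/2\le k<n/2$, where $n$ is large and even, and continue both periodically. Lemma 4.1 with $c_j^*=\pm(-1)^j/\eta$ yields
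$$\eta\,\|c\|_\infty\le\|Bc\|_\infty.\tag{5.2}$$

The entries of $B$ lie in $[0,1]$ and vanish for $|j-k|>W$, with $W$ independent of $x$. We apply (5.2) to the sequence $c_j\max\{0,1-|j-m|/P\}$. The cut-off has Lipschitz constant $1/P$, so
$$\eta\,|c_m|\le\max_{|k-m|\le P}|(Bc)_k|+\frac{W(2W+1)}P\max_{|j-m|\le P+2W}|c_j|.$$
Squaring and summing over $m$ gives
$$\|c\|_2^2\le C\big(P\,\|Bc\|_2^2+P^{-1}\|c\|_2^2\big),$$
where $C$ does not depend on $P\ge1$, $x$ or $c$. For large $P$ the last term can be absorbed, and (5.1) follows. ∎

**Example 5.3.** For the Hann window $\cos^2(\pi x)\chi_{[-1/2,1/2]}(x)$ and $b\le4$, the frames are exactly the systems with $b<4$ and $a<\min\{1,1/b\}$.

## References

[1] C. Baiocchi, V. Komornik, P. Loreti, Ingham type theorems and applications to control theory, *Boll. Unione Mat. Ital. B* (8) 2 (1999), 33–63.

[2] C. Baiocchi, V. Komornik, P. Loreti, Ingham–Beurling type theorems with weakened gap conditions, *Acta Math. Hungar.* 97 (2002), 55–95.

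[3] C. de Boor, S. Friedland, A. Pinkus, Inverses of infinite sign regular matrices, *Trans. Amer. Math. Soc.* 274 (1982), 59–68.

[4] L. Chen, R. Lin, H. Zhang, Smallest singular value estimates for nonuniform Fourier matrices via periodic nonuniform sampling, arXiv:2608.21960.

[5] J. de Dios Pont, K. Gröchenig, L. Liehr, I. Shafkulovska, M. A. Taylor, Gabor frames of totally positive functions: a complete characterization, arXiv:2608.04992.

[6] B. Diederichs, Well-posedness of sparse frequency estimation, arXiv:1905.08005.

[7] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[8] K. Gröchenig, Totally positive functions and Gabor frames over rational lattices, arXiv:2301.00857.

[9] K. Gröchenig, J. Stöckler, Gabor frames and totally positive functions, *Duke Math. J.* 162 (2013), 1003–1031.

[10] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936), 367–379.

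[11] D. Jagerman, L. Fogel, Some general aspects of the sampling theorem, *IRE Trans. Inform. Theory* 2 (1956), 139–146.

[12] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[13] V. Komornik, P. Loreti, Discrete Ingham type inequalities with a weakened gap condition, arXiv:math/0702259.

[14] V. Komornik, P. Loreti, A Bernstein type inequality, arXiv:1003.1278.

[15] W. Li, Multiscale estimates for the condition number of non-harmonic Fourier matrices, arXiv:2308.00617.

[16] W. Li, W. Liao, Stable super-resolution limit and smallest singular value of restricted Fourier matrices, *Appl. Comput. Harmon. Anal.* 51 (2021), 118–156.

[17] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, *Proc. STOC 2015*, 821–830.

[18] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, 2010.

[19] I. J. Schoenberg, On the zeros of the generating functions of multiply positive sequences and functions, *Ann. of Math.* 62 (1955), 447–471.

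[20] P. W. Smith, An improvement theorem for Descartes systems, *Proc. Amer. Math. Soc.* 70 (1978), 26–30.

[21] G. N. Watson, A note on Gamma functions, *Edinburgh Math. Notes* 42 (1959), 7–9.
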